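# OPTIMAL CONVERGENCE RADII OF ITERATIVE METHODS UNDER CONDITIONS ON HIGHER DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest convergence ball that an iterative method can guarantee in all Banach spaces is studied. The methods admitted are all deterministic rules that access the operator through values, actions of derivatives on vectors, and linear solves. For complex spaces and arbitrary nondecreasing radial bounds on the second and higher derivatives, the optimal radius is shown to be the value of an extremal problem for one scalar function of two variables. If the normalized second derivative has norm at most $\gamma$ at the solution and is $L$-Lipschitz on the usual invertibility ball, the optimal radius over complex spaces is the positive root of $3(1+\sqrt2)\gamma r+(1+2\sqrt2)Lr^2=6$. Over real spaces it is strictly smaller, by at most two per cent. Under Smale's condition it lies between $0.2563/\gamma$ and $0.25631/\gamma$ over either field.

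2020 *Mathematics Subject Classification.* 47J25, 65J15, 65H20.

*Key words and phrases.* Convergence ball, optimal radius, deformed super-Halley method, Smale's condition, continuation, Banach spaces.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces over $\mathbb F=\mathbb R$ or $\mathbb C$, and let $F$ be a twice Fréchet differentiable operator from an open subset of $X$ to $Y$. We seek a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

at which $F'(x^*)$ is invertible. The open ball with center $x$ and radius $r$ is denoted by $\mathbf B(x,r)$, and derivatives carry their multilinear norms.

The basic question of local convergence theory is how far from $x^*$ an iteration may start. For Newton's method with a Lipschitz derivative, the sharp radius is due to Rheinboldt [7] and to Traub and Woźniakowski [10]. Wang [12] extended it to generalized Lipschitz conditions. In Smale's theory (see [1]), one assumes that $F$ is the sum of its Taylor series at $x^*$ on $\mathbf B(x^*,1/\gamma)$ and that

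$$\|F'(x^*)^{-1}F^{(k)}(x^*)\|\le k!\,\gamma^{k-1}\quad\text{for each }k\ge2. \tag{S}$$

Newton's method then converges on the ball of radius $(5-\sqrt{17})/(4\gamma)=0.2192\ldots/\gamma$. Radii for iterations based on Taylor polynomials of higher degree were studied in [11].

The same question has been asked for cubically convergent methods, notably the Euler–Halley family [4, 13]. Ezquerro and Hernández [3] removed the second derivative from the super-Halley method in the following way.

**Algorithm DSH.** Fix $\lambda\in(0,1]$. Given $x_n$, put
$$d_n=-F'(x_n)^{-1}F(x_n),\qquad B_n=\lambda^{-1}F'(x_n)^{-1}[F'(x_n+\lambda d_n)-F'(x_n)],$$
$$x_{n+1}=x_n+d_n-\tfrac12B_n(I+B_n)^{-1}d_n .$$

Ye and Wang [14] analyzed it under the condition

$$\|F'(x^*)^{-1}F''(x^*)\|\le\gamma,\qquad \|F'(x^*)^{-1}[F''(x')-F''(x)]\|\le L\|x'-x\| \tag{L}$$

for $x,x'\in\mathbf B(x^*,r_0)$. Here $\gamma,L>0$, and $r_0$ is the positive critical point of $h(t)=-t+\frac\gamma2t^2+\frac L6t^3$. They obtained cubic convergence on a ball whose radius $r_\lambda>0$ depends only on $\gamma$, $L$ and $\lambda$.

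Each of these results concerns a given method. Our purpose is to find the largest radius that the hypothesis itself allows.

**Definition 1.1.** A *method* is given $X$, $Y$ and $x_0$, and asks a sequence of questions. A question requests a value $F(x)$ or a vector $Av$. Here $A$ is formed by finitely many linear combinations, products and inversions from operators $F^{(k)}(x)(v_1,\dots,v_{k-1},\cdot)$, $k\ge1$. The answer is "undefined" if the requested quantity does not exist. Each question, and each approximation $x_n$, is an arbitrary function of the preceding answers.

The *optimal radius* of a condition over $\mathbb F$ is the supremum of those $r$ for which some method converges to $x^*$ for all spaces over $\mathbb F$, all $F$ satisfying the condition, and all $x_0$ with $\|x_0-x^*\|\le r$. The method may depend on $r$ and on the constants in the condition. Only $r$ smaller than the radius of the ball in the condition are considered.

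This definition includes the Newton, Euler–Halley and Jarratt methods and Algorithm DSH, with or without damping and memory. Our explicit lower bounds all come from one starting procedure, which contains neither $\gamma$ nor $L$ and does not use the norm. Put

$$T_\mu(x)=F(x_0)+F'(x_0)(x-x_0)+\frac\mu2F''(x_0)(x-x_0)^2,\qquad \mu_*=\frac7{25}.$$

**Algorithm 1.2.** Let $x_0\in X$ and an integer $n\ge1$ be given. Set
$$H_\theta=T_{2\theta\mu_*}\quad(0\le\theta\le\tfrac12),\qquad H_\theta=(2-2\theta)T_{\mu_*}+(2\theta-1)F\quad(\tfrac12\le\theta\le1).$$
Starting from $z_0=x_0-F'(x_0)^{-1}F(x_0)$, compute

$$z_i=z_{i-1}-H_{i/n}'(z_{i-1})^{-1}H_{i/n}(z_{i-1}),\qquad i=1,\dots,n. \tag{1.2}$$

Continue from $z_n$ with Algorithm DSH or with Newton's method.

For comparison, a single Newton step for $T_1$ from $z_0$ is the super-Halley step.

We prove that the optimal radius of (L) over $\mathbb C$ is the positive root $\hat r$ of

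$$\frac{1+\sqrt2}{2}\,\gamma r+\frac{1+2\sqrt2}{6}\,Lr^2=1. \tag{1.3}$$

In terms of the function $S(t)=h(t)/(th'(t))$ of [14], Wang's radius for Newton's method solves $S(t)=2$, whereas $\hat r$ solves $S(t)=2+\sqrt2$. Over $\mathbb R$ the optimal radius of (L) lies in $[0.98\,\hat r,\hat r)$, and we do not determine it exactly. The optimal radius of (S) is $0.25630\ldots/\gamma$ over either field. These statements form Theorem 4.3. We know of no earlier determination of the best radius over all methods under (L) or (S).

Theorem 5.3 treats arbitrary nondecreasing radial bounds on the derivatives of order at least two, the bound on $F''$ being finite. It shows that in complex spaces there is only one obstruction to convergence: a scalar function of two variables that satisfies the bounds and vanishes on a line through the starting point. Below the first such obstruction, a method using only $F$ and $F'$ succeeds.

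Following a homotopy by Newton steps is classical [6], and so is the adversary argument in Section 4 (cf. [5]). The constant $2(\sqrt2-1)$, which (1.3) gives for $\gamma=1$ and $L=0$, is known from estimates for symmetrized products in operator theory [8, 9]. The point of the present paper is the choice of the deformation, and its duality with the planar obstruction.

## 2. Preliminaries

Throughout, we write

$$\kappa=\sqrt2-1,\qquad m_k=k+(k-1)\kappa .$$

Thus $\kappa^2+2\kappa=1$ and $m_k<\sqrt2\,k$. Let $f(t)=\sum_{k\ge2}\alpha_kt^k$ be either a nonzero polynomial with $\alpha_k\ge0$ or the series $t^2/(1-t)$. Denote by $\hat r(f)$ the unique positive solution of

$$\sum_{k\ge2}m_k\alpha_kr^{k-1}=1. \tag{2.1}$$

For $f(t)=\frac\gamma2t^2+\frac L6t^3$, this is (1.3). For fixed $r$, define

$$p_\mu(\beta)=rf'(r)-f(r)+f'(r)\beta+\frac\mu2f''(r)(\beta^2-2r\beta-r^2). \tag{2.2}$$

**Lemma 2.1.** *If $0<r<\hat r(f)$, then $p_\mu(r/\kappa)<r/\kappa$ for every $\mu$.*

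*Proof.* The last term of (2.2) vanishes at $\beta=r/\kappa$. The other terms add up to $(r/\kappa)\sum m_k\alpha_kr^{k-1}$. □

We give $\mathbb F^2$ the norm $|a|+|b|$. For such an $\ell_1$ norm, the norm of a multilinear map is the largest norm of its values at tuples of basis vectors.

**Lemma 2.2.** *Let $f$ be a polynomial and $r=\hat r(f)$. There is a real polynomial $g(a,b)=b+ca+P(a,b)$ that vanishes on the line $a+\kappa b=r$ and satisfies $P(0)=0$, $P'(0)=0$ and $\|P^{(k)}(0)\|\le k!\,\alpha_k$ for each $k\ge2$.*

*Proof.* Put
$$g(a,b)=\sum_{k\ge2}\alpha_k(m_kb-a)\big(r^{k-1}-(a+\kappa b)^{k-1}\big).$$
This vanishes on the line, and the coefficient of $b$ is $1$ by (2.1). For $k\ge2$ and $0\le j\le k$,
$$\partial_a^{k-j}\partial_b^jg(0)=-(k-1)!\,\alpha_k\big[m_kj\kappa^{j-1}-(k-j)\kappa^j\big].$$
The bracket equals $-k$ for $j=0$, equals $k$ for $j=1$, and equals $k(2\kappa+\kappa^2)=k$ for $j=2$. For $j\ge3$ it is the difference of two numbers in $[0,k]$, because $j\kappa^{j-1}\le3\kappa^2<1/\sqrt2$. □

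The next lemma applies the classical Poisson representation. It shows that certain kernels which change sign act on bounded holomorphic functions as if they were positive.

**Lemma 2.3.** *Let $\varphi$ be holomorphic near the disc $|\tau|\le9/8$, with $|\varphi|\le1$ on that disc. Let $k$ be a continuous real function with $k(\tau)\ge1-\mu_*-\tau$ on $[0,1]$. Then*
$$\Big|\int_0^1k(\tau)\varphi(\tau)\,d\tau\Big|\le\int_0^1k(\tau)\,d\tau .$$

*Proof.* Let $\Pi_s(t)=(1-s^2)/(1-2s\cos t+s^2)$ and $w(t)=\int_0^1k(\tau)\Pi_{8\tau/9}(t)\,d\tau$. Poisson's formula gives
$$\int_0^1k\varphi\,d\tau=\frac1{2\pi}\int_0^{2\pi}w(t)\varphi(\tfrac98e^{it})\,dt,\qquad \int_0^1k\,d\tau=\frac1{2\pi}\int_0^{2\pi}w(t)\,dt .$$
So it suffices to prove $w\ge0$, and for this we may take $k(\tau)=\frac{18}{25}-\tau$. The quotient
$$\frac{\Pi_s(t)}{\Pi_s(0)}=\frac{(1-s)^2}{(1-s)^2+2s(1-\cos t)}$$
is positive and nonincreasing in $s\in[0,1)$, while $k$ changes sign once, from plus to minus. Hence $w(t)\ge q\,w(0)$, where $q>0$ is the value of the quotient at the sign change. Finally,
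$$w(0)=\int_0^1\Big(\frac{18}{25}-\tau\Big)\frac{9+8\tau}{9-8\tau}\,d\tau=\frac{203}{100}-\frac{729}{800}\ln9>0.02 .\qquad\square$$

**Lemma 2.4.** *Let $0<\delta<\beta$, and let $\Phi:\mathbf B(0,\beta)\to X$ satisfy one of the following conditions:*

(a) *$X$ is complex, $\Phi$ is holomorphic, and $\|\Phi\|\le\beta-\delta$;*

(b) *$\Phi'$ is $M$-Lipschitz, and there is a convex nondecreasing $p\in C^1[0,\beta]$ with $\|\Phi(0)\|\le p(0)$, $\|\Phi'(y)\|\le p'(\|y\|)$ and $p(\beta)\le\beta-\delta$.*

*Then $\|\Phi\|\le\beta-\delta$, and $\Phi$ has exactly one fixed point $\bar y$. Moreover, $\|(I-\Phi'(\bar y))^{-1}\|\le C$ and $\Phi'$ is $C$-Lipschitz on $\mathbf B(\bar y,\delta/2)$, where $C$ depends only on $\beta$, $\delta$ and, in case* (b), *$M$.*

*Proof.* (a) By the Earle–Hamilton theorem [2], a holomorphic self-map of a bounded domain in a complex Banach space has a unique fixed point if its image has positive distance from the complement of the domain. This gives $\bar y$.

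Put $\varepsilon=\delta/(2\beta)$. The map $\Phi+\varepsilon(\Phi-\bar y)$ sends $\mathbf B(0,\beta)$ into itself and fixes $\bar y$. Cauchy's estimate for its $j$th iterate gives $(1+\varepsilon)^j\|\Phi'(\bar y)^j\|\le\beta/\delta$, so the Neumann series bounds the inverse. Cauchy's estimate also gives $\|\Phi''\|\le16\beta/\delta^2$ on $\mathbf B(\bar y,\delta/2)$.

(b) Integration gives $\|\Phi(y)\|\le p(\|y\|)$. Let $t_0$ be the least zero of $p(t)-t$. By convexity, $p(t)<t$ on $(t_0,\beta]$ and $p'(t_0)\le1-\delta/\beta$. Hence every fixed point has norm at most $t_0$, and $\Phi$ is a contraction of the closed ball of radius $t_0$. We may take $C=\max\{\beta/\delta,M\}$. □

We call an operator $H$ *admissible for $\beta$*, of type (a) or (b), if the map
$$\Phi(y)=y-F'(x^*)^{-1}H(x^*+y)$$
satisfies the corresponding condition. Each type is preserved by convex combinations.

**Lemma 2.5.** *Let $0=\theta_0<\dots<\theta_J=1$. Suppose that $H_\theta$ is affine in $\theta$ on each $[\theta_{j-1},\theta_j]$, and that $H_{\theta_{j-1}}$ and $H_{\theta_j}$ are admissible for $\beta_j$, of the same type, with constants $\delta$ and $M$. For $\theta$ in this interval, let $\bar z_\theta$ be the zero of $H_\theta$ in $\mathbf B(x^*,\beta_j)$.*

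*Then there is $K$, depending only on the $\theta_j$, the $\beta_j$, $\delta$ and $M$, such that for $n\ge K$ the steps* (1.2) *from $z_0=\bar z_0$ are well defined and $\|z_n-\bar z_1\|\le K/n$.*

*Proof.* The two definitions of $\bar z_{\theta_j}$ agree, since the balls are nested and the zero is unique in each. On the $j$th interval, $\|\partial_\theta\Phi_\theta\|\le2\beta_j/(\theta_j-\theta_{j-1})$. By Lemma 2.4 and the implicit function theorem, $\theta\mapsto\bar z_\theta$ is Lipschitz, with a constant $\ell$ depending only on the stated data.

Let $C$ be the largest of the constants from Lemma 2.4, and put $\eta=\min\{\delta/4,1/(2C^2)\}$. A Newton step for $H_\theta$ from a point at distance $\varepsilon\le\eta$ from $\bar z_\theta$ is well defined, and it ends at distance at most $C^2\varepsilon^2\le\varepsilon/2$. For $n\ge2\ell/\eta$, induction gives $\|z_i-\bar z_{i/n}\|\le\ell/n$. □

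## 3. Convergence of the algorithm

Write $G(y)=F'(x^*)^{-1}F(x^*+y)$ and $e=x_0-x^*$, and suppose that $\|e\|\le r$. Then

$$F'(x^*)^{-1}T_\mu(x^*+y)=y+c_0+c_1y+c_2y^2, \tag{3.1}$$

where
$$c_0=G(e)-G'(e)e+\frac\mu2G''(e)e^2,\qquad c_1=G'(e)-I-\mu G''(e)e,\qquad c_2=\frac\mu2G''(e).$$
We say that a quadratic polynomial $p$ *majorizes* $T_\mu$ if its coefficients bound $\|c_0\|$, $\|c_1\|$ and $\|c_2\|$. In that case $T_\mu$ is admissible of type (b) for every $\beta$ with $p(\beta)<\beta$. If this happens for $\mu=0$, then $\|c_1\|<1$, so $F'(x_0)$ is invertible and the zero of $T_0$ is the point $z_0$ of Algorithm 1.2.

**Lemma 3.1.** *Assume* (L). *Let $f(t)=\frac\gamma2t^2+\frac L6t^3$, $r\le\hat r$ and $0\le\mu\le\mu_*$. Then $9r/8<r_0$, and $T_\mu$ is majorized by*

$$\gamma\Big[(1-\mu)\Big(\frac{r^2}2+r\beta\Big)+\frac\mu2\beta^2\Big]+Lr\Big[I_0(\mu)\frac{r^2}2+I_1(\mu)r\beta+\frac\mu2\beta^2\Big], \tag{3.2}$$

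*where*
$$I_0(\mu)=\mu-\tfrac23+\tfrac43(1-\mu)^{3/2},\qquad I_1(\mu)=\tfrac12-\mu+\mu^2 .$$
*If the spaces are complex, or if $F$ is a polynomial of degree at most three, then $T_\mu$ is majorized by $p_\mu$.*

*Proof.* Since $\frac98<\frac{1+\sqrt2}2$ and $\frac{81}{128}<\frac{1+2\sqrt2}6$, equation (1.3) gives $f'(9\hat r/8)<1$. Hence $9\hat r/8<r_0$. Clearly $\|c_2\|\le\frac\mu2(\gamma+Lr)$.

Fix $v\in X$ and a functional $\psi$ of norm one, and put $\varphi_v(\tau)=\psi(G''(\tau e)(e,v))$. This function is Lipschitz on $[0,1]$, with $|\varphi_v(0)|\le\gamma r\|v\|$ and $|\varphi_v'|\le Lr^2\|v\|$ almost everywhere. We have
$$G(e)-G'(e)e=-\int_0^1\tau G''(\tau e)e^2\,d\tau,\qquad G'(e)-I=\int_0^1G''(\tau e)e\,d\tau .$$
Integration by parts therefore yields
$$-2\psi(c_0)=(1-\mu)\varphi_e(0)+\int_0^1(1-\mu-\tau^2)\varphi_e'(\tau)\,d\tau,$$
$$\psi(c_1v)=(1-\mu)\varphi_v(0)+\int_0^1(1-\mu-\tau)\varphi_v'(\tau)\,d\tau .$$
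The absolute values of the two kernels have integrals $I_0(\mu)$ and $I_1(\mu)$. This proves (3.2).

In the complex case $G$ is holomorphic. Thus $\varphi_v'$ is holomorphic near $|\tau|\le9/8$ and obeys the same bound there. By Lemma 2.3, we may replace $I_0$ and $I_1$ by the integrals of the kernels themselves, namely $\frac23-\mu$ and $\frac12-\mu$. The same holds for a cubic polynomial, since $\varphi_v'$ is then constant. With this replacement, (3.2) becomes $p_\mu(\beta)$. □

**Theorem 3.2.** *Assume* (L), *and suppose that one of the following holds:*

(i) *$0<r<\hat r$, and either the spaces are complex or $F$ is a polynomial of degree at most three;*

(ii) *$r=0.98\,\hat r$.*

*There is $K=K(\gamma,L,r)$ such that, whenever $\|x_0-x^*\|\le r$ and $n\ge K$, the points $z_0,\dots,z_n$ of Algorithm 1.2 are well defined and*
$$\|z_n-x^*\|\le K/n .$$
*In particular, if $n$ is large enough in terms of $\gamma,L,r,\lambda$, then Algorithm DSH started at $z_n$ converges cubically to $x^*$.*

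*Proof.* Put $\beta=9r/8$. We have $\|G'(y)-I\|\le f'(\|y\|)$ on $\mathbf B(0,r_0)$, and $f(\beta)<\beta$ because $\beta<r_0$. Hence $F$ is admissible of type (b) for $\beta$.

(i) By Lemmas 2.1 and 3.1, both $T_0$ and $T_{\mu_*}$ are admissible for $r/\kappa$. Also, by (2.2) and (1.3),
$$p_{\mu_*}(\beta)/\beta\le1.1975\,\gamma r+0.55\,Lr^2<1 .$$
So $T_{\mu_*}$ and $F$ are both admissible for $\beta$. Lemma 2.5 applies, with $\bar z_1=x^*$.

(ii) At a fixed ratio $\beta/r$, the quotient of (3.2) by $\beta$ has the form $U\gamma r+VLr^2$. The following upper bounds hold.

| $\beta/r$ | $\mu$ | $U$ | $V$ |
|---|---|---|---|
| 2.17 | 0 | 1.2305 | 0.6537 |
| 2.17 | 0.16 | 1.2072 | 0.6590 |
| 1.6 | 0.16 | 1.2305 | 0.6561 |
| 1.6 | 0.28 | 1.1690 | 0.6562 |
| 1.125 | 0.28 | 1.1975 | 0.6461 |

In every row, $0.98\,U<\frac{1+\sqrt2}2$ and $0.98^2\,V<\frac{1+2\sqrt2}6$. By (1.3) the quotient is less than one. Apply Lemma 2.5 to the three segments that join $T_0$, $T_{0.16}$, $T_{\mu_*}$ and $F$.

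The last assertion follows from the local theorem of [14] recalled in Section 1. □

**Theorem 3.3.** *Assume* (S), *over either field. There is an absolute constant $K$ such that, whenever $\|x_0-x^*\|\le0.2563/\gamma$ and $n\ge K$, the points $z_0,\dots,z_n$ of Algorithm 1.2 are well defined and $\gamma\|z_n-x^*\|\le K/n$.*

*Proof.* Rescale the norm so that $\gamma=1$. Put $r=0.2563$ and $f(t)=t^2/(1-t)$. Write $G(y)=y+\sum_{k\ge2}G_ky^k$, where $\|G_k\|\le1$. In (3.1),
$$c_0=-\sum_{k\ge2}(k-1)\Big(1-\frac{\mu k}2\Big)G_ke^k,\qquad c_1=\sum_{k\ge2}k\big(1-\mu(k-1)\big)G_ke^{k-1}.$$
Since $|t|=t+2(-t)_+$, the operator $T_\mu$ is majorized by $p_\mu(\beta)+2s_0(\mu)+2s_1(\mu)\beta$, where
$$s_0(\mu)=\sum_{k\ge2}(k-1)\Big(\frac{\mu k}2-1\Big)_+r^k,\qquad s_1(\mu)=\sum_{k\ge2}k\big(\mu(k-1)-1\big)_+r^{k-1}.$$
Both sums increase with $\mu$. For a positive integer $j$,
$$s_0\Big(\frac1j\Big)=\frac{r^{2j+1}}{2j}\Big[\frac2{(1-r)^3}+\frac{2j-2}{(1-r)^2}\Big],\qquad s_1\Big(\frac1j\Big)=\frac{r^{j+1}}j\Big[\frac2{(1-r)^3}+\frac j{(1-r)^2}\Big].$$
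Moreover,
$$p_\mu(r/\kappa)-r/\kappa=\frac{r\,[\,r-(1+\sqrt2)(1-4r+2r^2)\,]}{(1-r)^2}.$$
Using $j=8$, and $j=3$ for $\mu_*$, we obtain the following upper bounds.

| $\beta$ | $\mu$ | $p_\mu(\beta)-\beta$ | $2s_0+2s_1\beta$ |
|---|---|---|---|
| $r/\kappa$ | $0$ | $-1.8\cdot10^{-5}$ | $0$ |
| $r/\kappa$ | $1/8$ | $-1.8\cdot10^{-5}$ | $1.5\cdot10^{-5}$ |
| $0.55$ | $1/8$ | $-5\cdot10^{-4}$ | $1.5\cdot10^{-5}$ |
| $0.55$ | $\mu_*$ | $-0.0175$ | $0.0166$ |
| $0.45$ | $\mu_*$ | $-0.031$ | $0.0166$ |

In every row the last two entries have a negative sum. Also $f(0.45)<0.45$, so $F$ is admissible of type (b) for $0.45$. Apply Lemma 2.5 to the segments that join $T_0$, $T_{1/8}$, $T_{\mu_*}$ and $F$. □

## 4. Optimality of the convergence radius

For $0<R\le\infty$, put $\Delta_R=\{(a,b)\in\mathbb F^2:|a|+|b|<R\}$. We first show that a planar function vanishing on a line defeats every method.

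**Lemma 4.1.** *Let $0<r<R$ and $\beta>0$. Let $g(a,b)=b+ca+P(a,b)$ be twice differentiable on $\Delta_R$, with $P(0)=0$ and $P'(0)=0$. Suppose that $g=0$ at the points of $\Delta_R$ where $a/r+b/\beta=1$.*

*There is a Banach space $X=Y$ with the following property. For every method there are an operator $F$ and a zero $x^*$ with $\|x^*\|=r$ such that:*

(i) *$G(y)=y+P(\pi y)w$, where $\|w\|=1$ and $\pi:X\to\mathbb F^2$ is linear with $\|\pi\|\le1$;*

(ii) *all approximations generated from $x_0=0$ have distance at least $\min\{r,\beta\}$ from $x^*$.*

*Proof.* Put $p=r/(r+\beta)$. Let $\Gamma$ be uncountable. Give $\{0,1\}^\Gamma$ the product probability under which each coordinate equals $1$ with probability $p$, and let $X$ be its $L_1$ space. For a set $E$ of measure $p$, define
$$a(x)=-\int_Ex,\qquad b(x)=\int_{E^c}x,\qquad \sigma(x)=\frac\beta r\,a(x)+b(x),$$
$$w=\frac{\mathbf 1_{E^c}}{1-p},\qquad d=(r+\beta)\mathbf 1,\qquad x^*=(r+\beta)\mathbf 1_E .$$
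Put $\pi x=(a(x),b(x))$. Wherever $(r+a(x),b(x))\in\Delta_R$, set
$$F_E(x)=x-d+\big[g(r+a(x),b(x))-\sigma(x)\big]w .$$

We have $\pi x^*=(-r,0)$, $\sigma(x^*)=-\beta$ and $d-x^*=\beta w$. Hence $F_E(x^*)=0$. The derivative
$$F_E'(x^*)v=v+(c-\beta/r)a(v)w$$
is invertible and fixes $w$, because $a(w)=0$. This gives (i) for every $E$.

Call $x$ *balanced* for $E$ if $\int_Ex=p\int x$. For such $x$ we have $\pi x=(-p,1-p)\int x$ and $\sigma(x)=0$. Consider a question in which all points and vectors are balanced.

On $\ker\sigma$ the operator $F_E$ equals $x-d$ wherever it is defined. So each operator $F_E^{(k)}(x)(v_1,\dots,v_{k-1},\cdot)$ in the question acts on $\ker\sigma$ as the identity if $k=1$, and as zero if $k\ge2$. It multiplies $w$ by a scalar that depends only on $g$ and on the integrals of $x,v_1,\dots,v_{k-1}$. Since $X=\ker\sigma\oplus\mathbb Fw$, every operator formed in the question is described by two scalars that do not depend on $E$. Consequently the answer, including whether it is defined, is given by a formula in which $E$ does not occur.

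Run the method with the answers given by these formulas. Its questions and approximations involve countably many elements of $X$, and each of these depends on countably many coordinates. Choose a coordinate on which none of them depends, and let $E$ be the set where it equals $1$. All these elements are balanced for $E$, so the run is the true run for $F_E$. Finally,
$$\|x_n-x^*\|\ge\frac{|\sigma(x_n-x^*)|}{\|\sigma\|}=\frac{\beta}{\max\{\beta/r,1\}}=\min\{r,\beta\}.\qquad\square$$

The uncountable index set is needed only to handle infinitely many questions. For any fixed finite number of questions and approximations, Lyapunov's convexity theorem supplies $E$, and the proof works in $L_1[0,1]$.

Over the reals, Lemma 2.2 can be improved by a function that is not analytic.

**Lemma 4.2.** *Let $\gamma,L>0$. For some $r<\hat r$ and $\beta>0$, there is a function $g$ on $\mathbb R^2$ as in Lemma 4.1 such that $\|P''(0)\|\le\gamma$ and $P''$ is $L$-Lipschitz.*

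*Proof.* Let $f(t)=\frac\gamma2t^2+\frac L6t^3$. For $0<\eta<r$ and $0<s<1$, put
$$g_0(a,b)=b+ca+\frac\gamma2(a^2-2ab-b^2)+\frac L6(a^3-3a^2b-3ab^2)-\frac L3(a-r+\eta)_+^3 .$$
Let $W(b)=g_0(r-sb,b)$ and $g(a,b)=g_0(a,b)-W(b)$. Then $g$ vanishes on the line $a+sb=r$.

Choose $c$ so that $W(0)=0$. The conditions $W'(0)=W''(0)=0$ become
$$f'(r)+s\Big(f'(r)-\frac{f(r)}r\Big)=1+sL\Big(\eta^2-\frac{\eta^3}{3r}\Big),\qquad f''(r)(s^2+2s-1)=2L\eta s^2 .$$
At $\eta=0$ this system has the solution $(r,s)=(\hat r,\kappa)$. Its Jacobian in $(r,s)$ there is triangular and nonsingular, so it has a smooth solution $(r(\eta),s(\eta))$. The second equation gives $s'(0)>0$. The left side of the first has positive partial derivatives in $r$ and $s$, so $r'(0)<0$. Thus $r<\hat r$ for small $\eta>0$.

The second partial derivatives of $g$ at $0$ equal $\pm\gamma$, and they are continuous and piecewise affine on the plane. The derivatives $g_{aaa}$, $g_{aab}$ and $g_{abb}$ equal $\pm L$. Finally,
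$$|g_{bbb}|=|W'''|\le L(3s-3s^2+s^3)\le L.\qquad\square$$

**Theorem 4.3.** *Let optimal radii be as in Definition 1.1, and let $\hat r$ be the positive root of* (1.3).

(i) *The optimal radius of* (L) *over $\mathbb C$ equals $\hat r$. If only polynomials of degree at most three are admitted, it equals $\hat r$ over either field.*

(ii) *The optimal radius $\rho$ of* (L) *over $\mathbb R$ satisfies $0.98\,\hat r\le\rho<\hat r$.*

(iii) *Over either field, the optimal radius $\rho$ of* (S) *satisfies*
$$0.2563\le\gamma\rho\le\frac{3+\sqrt2-\sqrt{3+6\sqrt2}}4=0.256304\ldots .$$

*Proof.* The lower bounds follow from Theorems 3.2 and 3.3 and the local convergence of Newton's method.

By Lemma 4.1(i), bounds on the derivatives of $P$ pass to $G$. So the upper bound in (i) follows from Lemma 2.2, and that in (ii) follows from Lemma 4.2.

For (iii), take $\gamma=1$ and apply Lemma 2.2 to $f_D(t)=t^2+\dots+t^D$. As $D\to\infty$, the numbers $\hat r(f_D)$ decrease to $\hat r(t^2/(1-t))$. By (2.1), this limit is the smaller root of $2r^2-(3+\sqrt2)r+1=0$. □

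Definition 1.1 does not let a method read the entries of a Jacobian matrix or use its adjoint. The next result covers rules that may use all of $F$, provided they do not depend on the norm. It needs only three dimensions.

**Theorem 4.4.** *Let $f(t)=\sum_{k=2}^D\alpha_kt^k$ with all $\alpha_k>0$, and let $r'>\hat r(f)$. There are a polynomial $F:\mathbb F^3\to\mathbb F^3$ of degree at most $D$, a point $x_0$, two distinct zeros $x_1^*,x_2^*$ and two norms such that, in the $i$th norm,*
$$\|x_0-x_i^*\|<r',\qquad \|F'(x_i^*)^{-1}F^{(k)}(x_i^*)\|\le k!\,\alpha_k\quad(2\le k\le D).$$
*Hence the upper bounds in Theorem* 4.3(i) *and* (iii) *also hold for every rule that assigns a sequence to $(F,x_0)$ independently of the norm.*

*Proof.* Take $r=\hat r(f)$ and $g$ from Lemma 2.2. For $x=(a,\zeta_1,\zeta_2)$, put $b=(r-a)/\kappa+\zeta_1+\zeta_2$ and
$$F(x)=\big(a,\ g(a,b)-g(a,b-\zeta_1),\ g(a,b)-g(a,b-\zeta_2)\big).$$
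Let $x_0=(r,0,0)$. The points $x_1^*=(0,-r/\kappa,0)$ and $x_2^*=(0,0,-r/\kappa)$ are zeros of $F$. By symmetry it suffices to construct the first norm.

For $s>0$, use the affine coordinates $(a,b,z)$ with $z=s\zeta_2$, and the norm $|a|+|b|+|z|$. These coordinates are centered at $x_1^*$, and $x_0$ has norm $r$. After its last component is multiplied by $s$, the map $F$ reads
$$\Big(a,\ g(a,b)-g\Big(a,\frac{r-a}\kappa+\frac zs\Big),\ s\Big[g(a,b)-g\Big(a,b-\frac zs\Big)\Big]\Big).$$
As $s\to\infty$, this converges coefficientwise to $(a,g,z\,\partial_bg)$. So the normalized operator $G$ converges to $(a,\ b+P,\ z+z\,\partial_bP)$.

For $k\ge2$, each $k$th partial derivative of this limit at the origin has at most one nonzero component, which is a $k$th partial derivative of $P$. Given $\varepsilon>0$, we therefore have $\|G^{(k)}(0)\|\le(1+\varepsilon)k!\,\alpha_k$ for large $s$. Multiplying the norm by $1+\varepsilon$ divides $\|G^{(k)}(0)\|$ by $(1+\varepsilon)^{k-1}$. It remains to choose $\varepsilon$ with $(1+\varepsilon)r<r'$. □

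## 5. The optimal radius under general conditions

In this section all spaces are complex. Let $0<R<\infty$. For each $k\ge2$, let $\omega_k:[0,R)\to[0,\infty]$ be nondecreasing, with $\omega_2$ finite. Consider holomorphic operators satisfying

$$\|F'(x^*)^{-1}F^{(k)}(x)\|\le\omega_k(\|x-x^*\|)\quad\text{for each }k\ge2\text{ and }x\in\mathbf B(x^*,R). \tag{5.1}$$

This includes (L), (S), a Lipschitz condition on $F'$, and the bound $\omega_2(t)=2\gamma/(1-\gamma t)^3$ on $F''$ alone.

Let $\mathcal P$ be the set of holomorphic functions $P:\Delta_R\to\mathbb C$ with $P(0)=0$, $P'(0)=0$ and
$$|\partial_a^i\partial_b^jP(a,b)|\le\omega_{i+j}(|a|+|b|)\quad\text{whenever } i+j\ge2 .$$
The set $\mathcal P$ is convex, and it is compact by Montel's theorem. It is invariant under multiplication by scalars of modulus at most one, under composition with linear contractions of $\mathbb C^2$, and under $P\mapsto t^{-2}P(t\,\cdot)$ for $0<t\le1$.

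Call $r\in(0,R)$ *blocked* if there are $P\in\mathcal P$, $c\in\mathbb C$ and $\beta>0$ such that $b+ca+P(a,b)$ vanishes at all points of $\Delta_R$ with $a/r+b/\beta=1$. Define
$$\rho_\omega=\inf\big(\{r:r\text{ is blocked}\}\cup\{R\}\big).$$

**Lemma 5.1.** *If $0<r<\rho_\omega$, then $\max_{P\in\mathcal P}|\partial_bP(r,0)|<1$.*

*Proof.* Suppose that $|\partial_bP(r,0)|\ge1$ for some $P\in\mathcal P$. The function
$$b\,\partial_bP(a,0)=\frac1{2\pi}\int_0^{2\pi}e^{-it}P(a,e^{it}b)\,dt$$
belongs to $\mathcal P$. Multiplying it by a scalar, we obtain $b\varphi(a)\in\mathcal P$ with $\varphi(r)=-1$.

For $0<t<1$, compose with the contraction $(a,b)\mapsto(a+(1-t)b,\,tb)$ and then apply the dilation above. This gives $b\varphi\big(t(a+(1-t)b)\big)\in\mathcal P$. Its sum with $b$ vanishes on the line $a+(1-t)b=r/t$. So $r/t$ is blocked for all $t$ close to $1$, contrary to $r<\rho_\omega$. □

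Fix $0<r<\rho_\omega$. For functions $q$ holomorphic near $0$, consider the functionals

$$\Lambda q=q(0)+q'(0)+\sum_{k=2}^N\mu_k\frac{q^{(k)}(0)}{k!},\qquad N\ge1,\quad \mu_k\in\mathbb C. \tag{5.2}$$

Put $q_{P,\beta}(\tau)=P((1-\tau)r,\tau\beta)$. We call $\Lambda$ *good at $\beta$* if
$$\max_{P\in\mathcal P}|\Lambda q_{P,\beta}|<\beta .$$
The expression $\Lambda q_{P,\beta}$ is a polynomial in $\beta$ of degree at most $N$, with coefficients bounded uniformly in $P$. Hence the set of $\beta$ at which $\Lambda$ is good is open.

**Lemma 5.2.** *For each $\beta>0$, some functional of the form* (5.2) *is good at $\beta$.*

*Proof.* Write $q_P=q_{P,\beta}$. Let $u_k(P)$, $k\ge1$, be the Taylor coefficients at $0$ of
$$\beta\tau-q_P(0)(1-\tau)+q_P(\tau).$$
Thus $u_1(P)=\beta+q_P(0)+q_P'(0)$, and $u_k(P)=q_P^{(k)}(0)/k!$ for $k\ge2$.

The displayed function vanishes at $0$. It is the restriction of $b+ca+P$ to the line $a/r+b/\beta=1$, with $c=-q_P(0)/r$, and its domain is convex. Since $r$ is not blocked, the $u_k$ have no common zero in $\mathcal P$. By compactness, the same is true of $u_1,\dots,u_N$ for some $N$.

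The image of $\mathcal P$ under $(u_1,\dots,u_N)$ is a compact convex subset of $\mathbb C^N$ that omits the origin. Hence there are $\nu_1,\dots,\nu_N\in\mathbb C$ with
$$\operatorname{Re}\sum_{k=1}^N\nu_ku_k(P)>0\quad\text{for each }P\in\mathcal P .$$
Taking $P=0$ gives $\operatorname{Re}\nu_1>0$. With $\mu_k=\nu_k/\nu_1$, the inequality reads $\operatorname{Re}[\nu_1(\beta+\Lambda q_P)]>0$. Multiplying $P$ by scalars of modulus one, we get
$$|\nu_1|\,|\Lambda q_P|<\beta\operatorname{Re}\nu_1\le\beta|\nu_1| .\qquad\square$$

**Theorem 5.3.** *The optimal radius of* (5.1) *over $\mathbb C$, in the sense of Definition 1.1, equals $\rho_\omega$.*

*For each $r<\rho_\omega$, convergence from distance at most $r$ is achieved by a method that uses only values of $F$ and $F'$ and linear solves. After a number of steps depending only on $R$, $(\omega_k)$ and $r$, this method becomes Newton's method and converges quadratically.*

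*Proof.* If $r$ is blocked, the operators of Lemma 4.1 satisfy (5.1). So the optimal radius is at most $\rho_\omega$.

Now let $0<r<\rho_\omega$. Since $\omega_2$ is finite, there is $\varepsilon>0$ such that Newton's method converges quadratically on $\mathbf B(x^*,2\varepsilon)$ for every $F$ satisfying (5.1).

By Lemma 5.1, the functional $\Lambda_0q=q(0)+q'(0)$ is good at all large $\beta$, because
$$\Lambda_0q_{P,\beta}=P(r,0)-r\,\partial_aP(r,0)+\beta\,\partial_bP(r,0).$$
By Lemma 5.2, the open sets on which the functionals (5.2) are good cover the connected set $(0,\infty)$. Hence there are functionals $\Lambda_1,\dots,\Lambda_J$ and positive numbers $\beta_1,\dots,\beta_J$ such that

$$\Lambda_{j-1}\text{ and }\Lambda_j\text{ are good at }\beta_j\quad(1\le j\le J),\qquad \Lambda_J\text{ is good at }\varepsilon. \tag{5.3}$$

In these functionals, replace each $q^{(k)}(0)/k!$ with $k\ge2$ by the divided difference $q[0,\eta,\dots,k\eta]$. For the finitely many values of $\beta$ in (5.3), the functions $q_{P,\beta}$ are holomorphic and uniformly bounded on a fixed disc about $0$. The divided differences therefore converge uniformly in $P$ as $\eta\to0$. We fix $\eta>0$ so small that (5.3) persists and that all nodes $\tau$ satisfy $|1-\tau|r+|\tau|\beta<R$ for these $\beta$.

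Let $F$ satisfy (5.1), and let $e=x_0-x^*$ have norm at most $r$. Define
$$H^{[j]}(x)=\Lambda_j\big(\tau\mapsto F(x_0+\tau(x-x_0))\big).$$
These operators and their first derivatives involve only values of $F$ and $F'$. Since $\Lambda_j(1-\tau)=0$ and $\Lambda_j(\tau)=1$,
$$F'(x^*)^{-1}H^{[j]}(x^*+y)-y=\Lambda_j\big(\tau\mapsto(G-I)((1-\tau)e+\tau y)\big). \tag{5.4}$$

Let $\Lambda_j$ be good at $\beta$, as in (5.3). For $\|y\|\le\beta$ and a functional $\psi$ of norm one, the function
$$P(a,b)=\psi\Big((G-I)\Big(\frac ar\,e+\frac b\beta\,y\Big)\Big)$$
belongs to $\mathcal P$. The value of $\psi$ at (5.4) is $\Lambda_jq_{P,\beta}$. Thus $H^{[j]}$ is admissible of type (a) for $\beta$, with $\delta$ independent of $F$ and of the spaces.

The same choice of $P$, together with Lemma 5.1, shows that $\|G'(e)-I\|<1$. So $F'(x_0)$ is invertible, and the zero of $H^{[0]}=T_0$ is the Newton point.

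Join $H^{[0]},\dots,H^{[J]}$ by segments and apply Lemma 2.5. The final zero $\bar z_1$ lies in $\mathbf B(x^*,\varepsilon)$, since $H^{[J]}$ is also admissible for $\varepsilon$ and its zero is unique in each of the two nested balls. For $n\ge\max\{K,K/\varepsilon\}$ we obtain $z_n\in\mathbf B(x^*,2\varepsilon)$, and Newton's method completes the computation. □

Combining Theorems 4.3 and 5.3, we find that under (L) in complex spaces every radius below $\hat r$ is reached by a method free of second derivatives. Giving up $F''$, which motivated Algorithm DSH, therefore costs nothing in the optimal radius.

## 6. Application to an integral equation of Hammerstein type

We return to the equation treated in [14],

$$x(s)=l(s)+\int_0^1k(s,t)\big[x(t)^3+\nu x(t)^2\big]\,dt,\qquad s\in[0,1], \tag{6.1}$$

where $l$ and $k\not\equiv0$ are continuous real functions and $\nu\in\mathbb R$. Let $F$ be the difference of its two sides, acting on the real space $C[0,1]$. Put $M=\max_s\int_0^1|k(s,t)|\,dt$, and let $x^*\ne0$ be a solution with

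$$Q:=M\big(3\|x^*\|^2+2|\nu|\,\|x^*\|\big)<1. \tag{6.2}$$

Then $\|F'(x^*)^{-1}\|\le1/(1-Q)$. As in [14, Section 4], condition (L) holds with

$$\gamma=\frac{M(6\|x^*\|+2|\nu|)}{1-Q},\qquad L=\frac{6M}{1-Q}. \tag{6.3}$$

Since $F$ is a cubic polynomial, Theorem 3.2(i) applies although the space is real.

**Theorem 6.1.** *Let $x^*\neq 0$ solve* (6.1) *and satisfy* (6.2), *and let $\gamma,L$ be given by* (6.3). *Suppose that*
$$\|x_0-x^*\|<\frac4{(1+\sqrt2)\gamma+\sqrt{(1+\sqrt2)^2\gamma^2+\frac83(1+2\sqrt2)L}} .$$
*Then, for all sufficiently large $n$, Algorithm 1.2 continued by Algorithm DSH is well defined and converges cubically to $x^*$.*

For example, let $k(s,t)=\min\{s,t\}-st$, $\nu=1$ and $l(s)=1-s(1-s)$. Then $x^*\equiv1$, $M=1/8$, $\gamma=8/3$ and $L=2$. The radius $r_\lambda$ of [14] is below $0.15$ for every $\lambda$, since its construction requires $1+hh''/h'^2>0$ on $(0,r_\lambda]$, and this fails at $0.15$. Wang's radius for Newton's method is $0.2282\ldots$, and Theorem 6.1 gives $0.2796\ldots$. By Theorem 4.3, no method in the sense of Definition 1.1 can guarantee a larger radius on the basis of these two constants alone.
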